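# The Detection Boundary for Arbitrary Local Differences Between Two High-Dimensional Covariance Matrices

Claude

*Autonomous unpublished manuscript*

**Abstract:** This paper studies the comparison of two Gaussian covariance matrices that differ on small groups of variables, when neither the groups nor an ordering of the variables is known. The matrices are well conditioned, have $p^{o(1)}$ non-negligible entries per row, and satisfy $\log p=o(n)$. For every local pattern of fixed size, consisting of a common covariance and a difference of unknown sign, we determine the number of disjoint copies needed for detection, up to a factor $p^{o(1)}$ and for as many as a constant multiple of $p$ copies. One test, with guaranteed finite-sample level, attains all these boundaries given a bound on the pattern size. The boundary depends on the covariance that the populations share, and weak shared correlations can lower it by a power of $p$. For faint differences and weak correlations, the exponent is given by a minimum-cost fractional spanning tree. The lower bound rests on a total variation inequality for Poisson cluster processes whose clusters are not observed.

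*Key words and phrases:* Detection boundary, high-dimensional test, Poisson cluster process, super-diagonal, two-sample covariance test, unknown ordering.

## 1. Introduction

In many high-dimensional studies, two populations are expected to differ only within small groups of related variables. Given independent samples of sizes $n_1$ and $n_2$ from $p$-dimensional populations with covariance matrices $\Sigma_1$ and $\Sigma_2$, the problem is to test

$$
H_0:\Sigma_1=\Sigma_2\quad\text{vs.}\quad H_1:\Sigma_1\ne\Sigma_2. \tag{1.1}
$$

Let $n=\min(n_1,n_2)$. For well-conditioned matrices, the Frobenius norm test of Li and Chen (2012) needs a squared difference of order $p/n$. Cai and Ma (2013) showed that this order is optimal in the unstructured one-sample problem. He and Chen (2018) compared the matrices one super-diagonal at a time, which can reduce the requirement to $\sqrt p/n$. Butucea and Zgheib (2016) gave sharp one-sample results for ordered variables. These gains use the ordering. He and Chen remarked that a suitable ordering need only exist, and suggested estimating it. How much of the gain can then be kept was left open.

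For sparse differences, Cai, Liu and Xia (2013) proposed a maximum test. Chen, Guo and Qiu (2019) proposed a multi-level thresholding test, assuming mixing after an unknown permutation. Its detection boundary agrees with that of Ingster (1997) and Donoho and Jin (2004) over part of the sparse range. Chen, Qiu and Zhang (2023) established sharp optimality in a one-sample version. In the two-sample tests above, the common part of $\Sigma_1$ and $\Sigma_2$ is a nuisance. Yet it indicates which variables belong together, and hence where to look.

We treat the questions of ordering and sparsity together. Take any covariance matrix $A$ and any symmetric matrix $\Gamma$, both of a fixed size $m$ and with entries that may depend on $p$. Suppose that on $s$ unknown disjoint groups of variables the pooled covariance is $A$ and the difference is $\pm\Gamma$. Assume that the data are Gaussian, that the matrices are well conditioned and approximately row-sparse, and that $\log p=o(n)$. Theorem 2 gives an explicit number $s^*(A,\Gamma)$ such that, for $s\le p/(4m)$, detection is possible when $s\ge s^*p^{\epsilon}$ and impossible when $s\le s^*p^{-\epsilon}$. The formula covers isolated and clustered differences of every strength, under weak or strong correlation.

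One consequence concerns a difference on the $q$-th super-diagonal of an unknown ordering. Suppose that, around each differing entry, the pooled covariance is that of a first-order autoregression with squared coefficient $2r\log p/(n_1+n_2)$. The smallest detectable sum of squared differences is then

$$
n^{-1}p^{\min\{1,\;1/2+q\varphi(r)\}+o(1)}, \tag{1.2}
$$

where $\varphi(r)=1/2-r$ for $r\le1/4$ and $\varphi(r)=(1-\sqrt r)_+^2$ otherwise. Thus the exponent moves continuously from that of Li and Chen to that of He and Chen. For $q=1$, every $r>0$ yields a polynomial gain. For comparison, in the related model of a hidden cycle with independent Gaussian edge weights, the thresholds for almost exact and exact recovery of the cycle are $r=1$ and $r=2$ (Ding et al. (2019); Bagaria et al. (2020)).

Several ingredients have precedents. Liu (2014) and Cai, Sun and Wang (2019) used the pooled sample as side information in multiple testing of means. Screening followed by testing on held-out data appears in Wasserman and Roeder (2009). Cai and Wu (2014) and Kotekal (2021) gave variational detection boundaries for independent observations with a known null law. Our screening criterion is a relative of the multivariate mutual information of Chan et al. (2015). Hiding a difference among components common to both populations is a device from closeness testing of discrete distributions (Chan et al. (2014)).

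The main difficulty is the lower bound. Both hypotheses are mixtures over the hidden grouping, and both can be far from independence. In the broken sample problem (Bai and Hsing (2005); Jiao, Wu and Xu (2025)), by contrast, the null hypothesis is a product law. Proposition 2 compares two such mixtures directly, by means of the Fock space identity of Last and Penrose (2011).

Section 2 gives the assumptions and the test. Section 3 states the main results, and Section 4 evaluates the boundary for particular patterns. Proofs are in the Appendix.

## 2. Preliminaries

Let $X_{i,1},\ldots,X_{i,n_i}$ be independent $\mathcal N(0,\Sigma_i)$ vectors, for $i=1,2$. Unknown means can be removed by a Helmert transformation, at the cost of one observation per sample. Put $N=n_1+n_2$, $\tilde n=n_1n_2/N$, and

$$
\Sigma=\frac{n_1\Sigma_1+n_2\Sigma_2}{N},\qquad \Delta=\Sigma_1-\Sigma_2,\qquad \tau=\sqrt{\frac{\log p}{N}},\qquad \upsilon=\sqrt{\frac{\log p}{\tilde n}}.
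$$

Fix an integer $m\ge2$ and a constant $\kappa\ge2$. We use three assumptions.

**(C1)** $p\to\infty$ and $\log p=o(n)$.

**(C2)** The eigenvalues of $\Sigma_1$ and $\Sigma_2$ lie in $[1/\kappa,\kappa]$.

**(C3)** Each row of each $\Sigma_i$ has at most $K$ off-diagonal entries exceeding $\zeta=\min\{N^{-1/2},(\log p)^{-2}\}$ in absolute value, where $m\le K=p^{o(1)}$.

Let $\mathcal C$ be the class of pairs satisfying (C2) and (C3). The sample sizes need not be comparable.

Assumption (C3) holds if the matrices have bandwidth $p^{o(1)}$ after some permutation. For a Gaussian sequence, the orthant formula bounds a correlation at lag $k$ by $2\pi$ times the strong mixing coefficient at that lag. So (C3) also follows from geometric mixing after a permutation if $\log N=p^{o(1)}$. It follows from the polynomial mixing of He and Chen (2018) if $N=p^{o(1)}$.

For a matrix $R$, let $R_S$ be its principal submatrix on $S$. For a partition $P$ of its index set into $|P|$ blocks, let $R_P$ be its block-diagonal part. Write $\mathrm{KL}(R,A)$ for the Kullback–Leibler divergence of $\mathcal N(0,R)$ from $\mathcal N(0,A)$. For symmetric $H$, let
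$$|H|_A=\tfrac12\|A^{-1/2}HA^{-1/2}\|_F.$$

For $c,t\ge0$, define the Ingster–Donoho–Jin function

$$
\varphi(c,t)=\min_{y\ge0}\Big\{(y-\sqrt t)^2+\tfrac12(c-y^2)_+\Big\}=
\begin{cases}c/2-t,&t\le c/4,\\(\sqrt c-\sqrt t)_+^2,&t\ge c/4,\end{cases} \tag{2.1}
$$

and let $\varphi(t)=\varphi(1,t)$. The function is homogeneous of degree one. It is nondecreasing in $c$ with slope at most $1/2$, and it is nonincreasing and 1-Lipschitz in $t$. The minimum in (2.1) is unchanged if $y$ is a vector and $\sqrt t$ is replaced by a vector of that length.

The *deficit* of a positive definite $k\times k$ matrix $R$ is

$$
\delta(R)=\max_P\big\{|P|-1-\tau^{-2}\,\mathrm{KL}(R,R_P)\big\}\in[0,k-1]. \tag{2.2}
$$

Assembling $|P|$ pieces from among $p$ variables takes about $(|P|-1)\log p$ units of information, and the pooled sample supplies $N\,\mathrm{KL}(R,R_P)$. The deficit is the largest shortfall, in units of $\log p$. Define

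$$
\beta(A,t)=\inf_H\Big[\,|H|_A^2+\varphi\{1+\delta(A+\tau H),\,t\}\Big], \tag{2.3}
$$

where $H$ is symmetric and $A+\tau H$ is positive definite. The *visibility* of a difference $\Gamma$ against the pooled covariance $A$ is

$$
\xi(A,\Gamma)=\min(1,I)\;p^{-\beta(A,\,I/\log p)},\qquad I=\tilde n\,|\Gamma|_A^2. \tag{2.4}
$$

To read (2.3), note that a fraction $p^{-|H|_A^2}$ of the groups with covariance $A$ have pooled sample covariance near $A+\tau H$. Under (C3), at most about $p^{1+\delta(A+\tau H)}$ sets of variables look like this. The second term is the cost of detection among that many candidates.

We now define the test. Let $h=\lceil n/\log p\rceil$, and suppose $n-h\ge m$. Hold out the first $h$ observations of each sample. From the remaining $n_i'=n_i-h$ training observations, compute the uncentered sample covariances $\hat R_i$ and the pooled matrix $\hat R=(n_1'\hat R_1+n_2'\hat R_2)/(n_1'+n_2')$. For $1\le|S|\le m$, let

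$$
Y_S=\frac1{\log p}\sum_{i=1}^2n_i'\,\mathrm{KL}(\hat R_{i,S},\hat R_S).
$$

This is a multiple of the likelihood ratio statistic for (1.1) on $S$. Its null law does not depend on $\Sigma$. Let $\pi_S$ be its p-value.

Let $J=\lceil\min(h,\log p)^{1/2}\rceil$. Let $(b,y)$ range over the $Q$ points of $\{0,1/J,2/J,\ldots,m+1\}^2$, and set $c_p=3Q/\alpha$. Form the lists

$$
\mathcal S(b)=\{S:1\le|S|\le m,\ \delta(\hat R_S)\le b\},\qquad
\mathcal S(b,y)=\{S\in\mathcal S(b):\pi_S\le p^{-y}\}.
$$

Let $E(b,y)$ be the set of entries $(u,v)$, $u\le v$, contained in some member of $\mathcal S(b,y)$. For $k\le n$, let $W_k=X_{1,k}X_{1,k}^\top-X_{2,k}X_{2,k}^\top$. For a set $E$ of entries, put $\langle W_k,W_l\rangle_E=\sum_{e\in E}W_{k,e}W_{l,e}$ and

$$
T_E=\sum_{k\ne l\le h}\langle W_k,W_l\rangle_E,\qquad V_E=2\sum_{k\ne l\le h}\langle W_k,W_l\rangle_E^2 .
$$

When $E$ is a super-diagonal, $T_E$ is a known-mean version of the statistic of He and Chen (2018). The test rejects $H_0$ if any of the following occurs.

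**(R1)** For some entry $e$, $\big(\sum_{k\le n}W_{k,e}\big)^2>2\log(6p^2/\alpha)\sum_{k\le n}W_{k,e}^2$.

**(R2)** For some $(b,y)$, $|\mathcal S(b,y)|>c_p\,p^{-y}|\mathcal S(b)|$.

**(R3)** For some $E=E(b,y)$, $T_E>(c_pV_E)^{1/2}$.

The only inputs are $m$ and the level $\alpha$. The test examines $O(p^m)$ sets and does not estimate an ordering.

## 3. Main Results

The level of the test needs no structural assumption.

**Proposition 1.** *For Gaussian data with any positive definite $\Sigma_1=\Sigma_2$, the test rejects with probability at most $\alpha$.*

Its power is governed by the total visibility of the difference. The sets in the next theorem may carry different patterns.

**Theorem 1.** *Assume (C1) and fix $\epsilon>0$. There is a constant $C_0=C_0(\kappa)$ such that the power tends to one, uniformly over the pairs in $\mathcal C$ for which either $\max_{u,v}|\Delta_{uv}|>C_0\upsilon$, or*

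$$
\sum_{S\in\mathcal F}\xi(\Sigma_S,\Delta_S)\ge p^\epsilon \tag{3.1}
$$

*for some family $\mathcal F$ of disjoint sets of size at most $m$.*

The converse uses an inequality that is not specific to Gaussian data. Let $[m]=\{1,\ldots,m\}$, and let $\mathcal X$ be a Euclidean space. A *cluster* is a vector $x_B\in\mathcal X^B$, where $\emptyset\ne B\subset[m]$. It contributes the points $(u,x_u)$, $u\in B$. From a Poisson process of clusters, only the multiset $\omega$ of all points is observed. For a function on $\mathcal X^m$, the subscript $B$ denotes its marginal on $\mathcal X^B$.

**Proposition 2.** *Let $\mu$ be a probability density on $\mathcal X^m$, and let $M>0$. Let $\nu_0$ and $\nu_1$ be finite cluster intensities, each at least $M\mu_B$ on $\mathcal X^B$ for every $B$. Suppose that $\nu_1-\nu_0$ is carried by $\mathcal X^m$ and has density $g$, with $\int g=0$. For $\emptyset\ne S\subset[m]$, put*

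$$
w_S=\max_P\prod_{B\in P}M\mu_B,\qquad \Psi_S=\int\min\{|g_S|,\ g_S^2/w_S\},
$$

*where $P$ ranges over partitions of $S$. Then the total variation distance between the two laws of $\omega$ is at most $C_m\sum_S\Psi_S^{1/2}$, where $C_m$ depends only on $m$.*

A *pattern* is a pair $(A,\Gamma)$ of symmetric $m\times m$ matrices, possibly depending on $p$, such that $\Gamma\ne0$ and the eigenvalues of $A$ lie in $[2/\kappa,\kappa/2]$. A *copy* of it is an ordered set $S$ of $m$ variables with $\Sigma_S=A$ and $\Delta_S=\pm\Gamma$. Let $\mathcal A(s)$ consist of the pairs in $\mathcal C$ with at least $s$ disjoint copies. Define

$$
s^*(A,\Gamma)=\Big\{\max_{\emptyset\ne S\subset[m]}\xi(A_S,\Gamma_S)\Big\}^{-1}. \tag{3.2}
$$

Call a class of alternatives *undetectable* if, for every test, the largest type I error over the null pairs in $\mathcal C$ plus the largest type II error over the class is at least $1-o(1)$.

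**Theorem 2.** *Assume (C1) and fix $\epsilon>0$. For every sequence of patterns and every $1\le s\le p/(4m)$:*

*(i) if $s\ge s^*p^{\epsilon}$, the power of the test of Section 2 tends to one uniformly over $\mathcal A(s)$;*

*(ii) if $s\le s^*p^{-\epsilon}$, then $\mathcal A(s)$ is undetectable, even when $A$, $\Gamma$ and $s$ are known.*

The matrices used to prove (ii) are block diagonal after a permutation, with blocks of size at most $m$. The lower bound therefore persists under $m$-dependence in an unknown order. It does use the freedom to choose the common covariance of the variables outside the copies. We make no claim of optimality for a smaller model in which the entire common covariance is known up to permutation.

We next return to super-diagonals. Fix $q\ge1$ and $L\ge0$, and index $A$ by the window $\{-L,\ldots,q+L\}$, so that $m=q+2L+1$. Let $\mathcal D(\varrho)$ consist of the pairs in $\mathcal C$ for which, after some permutation:

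- $\Delta$ is supported on the $q$-th super-diagonal and its transpose;
- $\sum_u\Delta_{u,u+q}^2\ge\varrho$;
- whenever $\Delta_{u,u+q}\ne0$, the restriction of $\Sigma$ to $\{u-L,\ldots,u+q+L\}$ equals $A$.

**Corollary 1.** *Assume (C1), fix $\epsilon>0$, and let $\beta_0=\min_{S\supset\{0,q\}}\beta(A_S,0)\in[1/2,1]$. The test has power tending to one over $\mathcal D(\varrho)$ if $n\varrho\ge p^{\beta_0+\epsilon}$. The class is undetectable if $0<n\varrho\le p^{\beta_0-\epsilon}$.*

For the identity matrix, $\beta_0\to1$ by (4.3) below. So the existence of a good ordering gives, by itself, no improvement in the exponent over the Frobenius test. Any improvement comes from the shared correlations.

## 4. Explicit Boundaries

**Strong correlations.** Join two indices when their squared correlation under $A$ is at least $2\log p/N$.

**Proposition 3.** *If this graph is connected, then $s^*=p^{\varphi(I/\log p)}/\min(1,I)$, where $I=\tilde n|\Gamma|_A^2$.*

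This is the boundary for $p$ candidate groups. The signal is measured after whitening, as in Hall and Jin (2010).

**Weak correlations.** Let $A$ be a correlation matrix on $S$ with $NA_e^2/(2\log p)\to r_e<\infty$ for each unordered pair $e$ of distinct indices. Put $a=(\sqrt{r_e})_e$. For a vector $x$ indexed by pairs, let
$$\delta_0(x)=\max_P\Big\{|P|-1-\sum_{e\text{ crossing }P}x_e^2\Big\}.$$
Let $\mathcal T(S)$ be the convex hull of the indicator vectors of the spanning trees of the complete graph on $S$.

**Proposition 4.** *Under (C1), uniformly in $t\ge0$,*

$$
\beta(A,t)\to B(S,t)=\min_x\big[\|x-a\|^2+\varphi\{1+\delta_0(x),t\}\big]. \tag{4.1}
$$

*Moreover,*

$$
B(S,0)=\frac12+\min_{w\in\mathcal T(S)}\sum_e\varphi(w_e,r_e), \tag{4.2}
$$

$$
B(S,t)=\varphi(|S|,t)\quad\text{if }a=0. \tag{4.3}
$$

Against an identity baseline, one off-diagonal entry gives the exponent $\varphi(2,t)$. This is the Ingster–Donoho–Jin boundary for about $p^2$ entries. In the Gaussian setting of Theorem 2, it is attained throughout the sparse range under (C1). For a cluster of entries, (3.2) and (4.3) show that the price depends on the number of variables involved, while the strengths of the entries add.

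**Locally stationary patterns.** Fix a sequence $(r_j)_{j\ge1}$ of nonnegative numbers. On $\{-L,\ldots,q+L\}$, let $A$ be a Toeplitz correlation matrix whose lag-$j$ correlation satisfies $N\rho_j^2/(2\log p)\to r_j$. Let $\Gamma$ have the value $\theta\ne0$ at $(0,q)$ and $(q,0)$, and vanish elsewhere. Suppose $\tilde n\theta^2/(2\log p)\to t<\infty$. Then

$$
s^*=\frac{p^{B_L+o(1)}}{\min(1,n\theta^2)},\qquad B_L=\min_{S\supset\{0,q\}}B(S,t)\in[\varphi(1,t),\varphi(2,t)].
$$

**Theorem 3.** *In this setting, let $r_+=\sum_jr_j$.*

*(i) If $r_1=r$ and $r_j=0$ for $j\ge2$, then $B_L=\min\{\varphi(2,t),\,b_q\}$, where*

$$
b_q=\begin{cases}\varphi(t)+q\varphi(r),&t\le r,\\ \varphi(q+1,\ qr+t),&t\ge r.\end{cases}
$$

*(ii) If $r_+>1$ and $\gcd\{j:r_j>0\}=1$, then $B_L=\varphi(1,t)$ for all sufficiently large $L$.*

*(iii) If $r_+<1$ and $t\le1$, then $\inf_LB_L>\varphi(1,t)$.*

*(iv) If $r_+$ stays below a fixed constant smaller than one and $\max_jr_j\to0$, then $B_L\to\varphi(2,t)$ uniformly in $L$.*

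Part (i) with $t=0$, together with Corollary 1, gives (1.2). Parts (ii) and (iii) identify $N\sum_j\rho_j^2=2\log p$ as the threshold for reaching the exponent of $p$ candidate entries, which is the number left by a known ordering. This matches the almost exact recovery threshold of Ding et al. (2019) in their model. The individual $r_j$ can be arbitrarily small. In that limit, part (iv) shows that nothing is gained below the threshold.

## Appendix. Proofs

Constants may depend on $m$, $\kappa$ and $\alpha$. All $o(1)$ terms are uniform over the sets and parameters concerned. We may take $\epsilon<1$.

### A.1. Local approximations

In the next lemma, the sample covariances and $Y_S$ are computed either from the training data or from all the data. In the second case, $n_i'=n_i$. For $|S|\le m$, write $A=\Sigma_S$, $|\cdot|=|\cdot|_A$, and

$$
G=\frac{\Delta_S}{\upsilon},\qquad \hat H=\frac{\hat R_S-A}{\tau},\qquad \hat G=\frac{\hat R_{1,S}-\hat R_{2,S}}{\upsilon},\qquad U=|\hat H|^2+|\hat G-G|^2 .
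$$

In the notation of (2.4), $|G|^2=I/\log p$.

**Lemma 1.** *Assume (C1), (C2) and $\max|\Delta_{uv}|=O(\upsilon)$. For fixed $\Lambda,\eta>0$, the following hold.*

*(a) $\Pr(U\ge x)\le p^{-x+o(1)}$ for $0\le x\le\Lambda$.*

*(b) If $x=|H|^2+|G'-G|^2\le\Lambda$, then $\Pr(|\hat H-H|+|\hat G-G'|<\eta)\ge p^{-x-o(1)}$.*

*(c) On $\{U\le\Lambda\}$,*
$$Y_S=|\hat G|^2+o(1),\qquad \sum_in_i'\,\mathrm{KL}(\hat R_{i,S},\Sigma_{i,S})=\{U+o(1)\}\log p.$$
*On $\{|\hat H|^2\le\Lambda\}$, $\tau^{-2}\mathrm{KL}(\hat R_S,A')=|\hat H|^2+o(1)$ whenever $A'-A=o(\tau)$.*

*(d) For large $p$, the map $H\mapsto\delta(A+\tau H)$ is $C$-Lipschitz on $\{|H|^2\le\Lambda\}$.*

*Proof.* By compactness, it suffices to prove (a) and (b) along subsequences on which $S$ has a fixed size and $A$, $G$, $n_1/N$, $x$, $H$ and $G'$ converge. The matrices $Z_i=(n_i'/\log p)^{1/2}(\hat R_{i,S}-\Sigma_{i,S})$ are independent. Since $\log p=o(n_i')$, expansion of the Wishart moment generating function gives

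$$
\log\mathrm E\exp\{\log p\cdot\mathrm{tr}(\Theta Z_i)\}=[\mathrm{tr}\{(\Theta A)^2\}+o(1)]\log p
$$

for each symmetric $\Theta$. By the Gärtner–Ellis theorem (Dembo and Zeitouni (1998, Theorem 2.3.6)), $(Z_1,Z_2)$ satisfies a large deviation principle with speed $\log p$ and rate $|Z_1|^2+|Z_2|^2$.

The bias of $\hat R_S$ is $O(h\upsilon/N)=o(\tau)$. Hence, up to errors $o(1)(1+|Z_1|+|Z_2|)$,

$$
\hat H=\sqrt{\tfrac{n_1}N}\,Z_1+\sqrt{\tfrac{n_2}N}\,Z_2,\qquad 
\hat G-G=\sqrt{\tfrac{n_2}N}\,Z_1-\sqrt{\tfrac{n_1}N}\,Z_2 .
$$

This transformation is orthogonal, which proves (a) and (b). Part (c) follows from the expansion $\mathrm{KL}(R,R')=\{1+o(1)\}|R-R'|_A^2$, valid when $R-A$ and $R'-A$ tend to zero.

For (d), recall that a smooth nonnegative function on an open set has a locally Lipschitz square root. So $\tau^{-1}\mathrm{KL}(R,R_P)^{1/2}$, evaluated at $R=A+\tau H$, is $C$-Lipschitz in $H$. The trivial partition contributes zero to (2.2), so each term there may be replaced by its positive part. The map $v\mapsto(|P|-1-v^2)_+$ is Lipschitz, and (d) follows. ∎

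Integrating (a) gives, for each fixed $r\ge1$,

$$
\mathrm E(p^{rU};\,U\le\Lambda)\le p^{(r-1)\Lambda+o(1)}. \tag{A.1}
$$

The same bound holds with $|\hat H|^2$ in place of $U$. Applying (a) and (c) with $\Delta=0$ gives the null tail bound

$$
\Pr\nolimits_0(Y_S\ge y)\le p^{-y+o(1)}\quad\text{for bounded }y. \tag{A.2}
$$

Call $u\ne v$ *adjacent* if the $(u,v)$ entry of $\Sigma_1$ or $\Sigma_2$ exceeds $\zeta$ in absolute value. Under (C3), the resulting graph has degree at most $2K$.

**Lemma 2.** *Under (C3) and the assumptions of Lemma 1, $\mathrm E|\mathcal S(b)|\le p^{1+b+o(1)}$.*

*Proof.* Let $P$ partition $S$ into the connected components of its induced subgraph. Then $(\Sigma_S)_P-\Sigma_S=O(\zeta)=o(\tau)$. Among matrices that are block diagonal for $P$, the matrix $R_P$ minimizes $\mathrm{KL}(R,\cdot)$. Thus $\delta(\hat R_S)\le b$ implies

$$
\tau^{-2}\mathrm{KL}\{\hat R_S,(\Sigma_S)_P\}\ge|P|-1-b .
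$$

By Lemma 1(a) and (c), this has probability at most $p^{1+b-|P|+o(1)}$. There are at most $p^k(CK)^m=p^{k+o(1)}$ sets with $k$ components. Summing over $k\le m$ completes the proof. ∎

### A.2. Proof of Proposition 1

Under $H_0$, the $W_k$ are independent and symmetrically distributed. Condition on each $W_k$ up to sign. Hoeffding's inequality and a union bound show that (R1) has probability at most $\alpha/3$. For (R3), condition on the training data and on $W_1,\ldots,W_h$ up to sign. The conditional mean of $T_E^2$ is $V_E$, so (R3) has probability at most $Q/c_p=\alpha/3$.

For (R2), stack the training observations as the rows of a matrix $X$. Let $O$ be an independent Haar orthogonal matrix. Then $OX$ has the same law as $X$ and gives the same $\hat R$. The statistic $Y_S$ depends only on the span of the columns indexed by $S$. For $OX$, that span is uniformly distributed given $X$. Hence $\pi_S$ is uniform given $\hat R$, and
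$$\mathrm E\{|\mathcal S(b,y)|\mid\hat R\}=p^{-y}|\mathcal S(b)|.$$
By Markov's inequality, (R2) has probability at most $\alpha/3$. ∎

### A.3. Proof of Theorem 1

For a given entry $e$, we have $\sum_{k\le n}W_{k,e}=n\Delta_e+O_P(\sqrt n)$. Also $\sum_{k\le n}W_{k,e}^2\le Cn$ with probability tending to one. If $|\Delta_e|>C_0\upsilon$ and $C_0$ is large, (R1) therefore occurs with probability tending to one. From now on, assume $\max|\Delta_e|\le C_0\upsilon$ and (3.1). Put $\eta=\epsilon/8$.

*Step 1: choosing a list.* For $S\in\mathcal F$, write $\xi(\Sigma_S,\Delta_S)=\lambda_Sp^{-\beta_S}$, where $\lambda_S=\min(1,I_S)$. By (2.1) and (2.3), there are $H_S$ and $G_S'$ such that $U_S+z_S/2\le\beta_S+\eta$, where

$$
U_S=|H_S|^2+|G_S'-G|^2,\qquad \delta_S=\delta(\Sigma_S+\tau H_S),\qquad z_S=(1+\delta_S-|G_S'|^2)_+ .
$$

Since $\beta_S\le m/2$, these matrices are bounded.

Choose a grid point $b_S\in[\delta_S+\eta,\delta_S+2\eta]$. Let $y_S$ be the largest grid point not exceeding $\{\min(|G_S'|^2,m+1)-\eta\}_+$. For large $p$,
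$$(1+b_S-y_S)_+\le z_S+4\eta.$$

Let $\mathcal E_S$ be the event $S\in\mathcal S(b_S,y_S)$. By Lemma 1(c), Lemma 1(d) and (A.2), it occurs whenever $(\hat H,\hat G)$ is within a small fixed distance of $(H_S,G_S')$. Lemma 1(b) gives

$$
\Pr(\mathcal E_S)\ge p^{-U_S-\eta}\ge p^{-\beta_S+(1+b_S-y_S)_+/2-4\eta}.
$$

In particular, $\Pr(\mathcal E_S)\ge p^{-m}$.

Some grid point $(b,y)$ is assigned to a subfamily $\mathcal F'$ carrying at least a fraction $1/Q$ of the sum (3.1). Put $z=(1+b-y)_+$ and $Z=\sum_{S\in\mathcal F'}\lambda_S1(\mathcal E_S)$. Then

$$
\mathrm EZ\ge Q^{-1}p^{z/2+\epsilon/2}. \tag{A.3}
$$

*Step 2: the list captures the signal.* The members of $\mathcal F'$ are disjoint, so each is adjacent to at most $2Km$ others. For non-adjacent $S$ and $S'$, the training data on the two sets are jointly Gaussian, with all canonical correlations at most $\rho=\kappa m\zeta$. For such vectors, the hypercontractive inequality of Nelson (1973) states that $\mathrm E(ff')\le\|f\|_{1+\rho}\|f'\|_{1+\rho}$, where $f$ and $f'$ are functions of the two vectors. Since $\rho\log p\to0$,

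$$
\Pr(\mathcal E_S\cap\mathcal E_{S'})\le p^{2m\rho}\Pr(\mathcal E_S)\Pr(\mathcal E_{S'})=\{1+o(1)\}\Pr(\mathcal E_S)\Pr(\mathcal E_{S'}).
$$

As $\lambda_S\le1$, it follows that
$$\mathrm{Var}\,Z\le(2Km+1)\,\mathrm EZ+o\{(\mathrm EZ)^2\}.$$
By (A.3), $Z/\mathrm EZ\to1$ in probability.

Let $E=E(b,y)$ and $d=\sum_{e\in E}\Delta_e^2$. Disjointness and the bound $\lambda_S\le Cn\|\Delta_S\|_F^2$ give $Z\le Cnd$.

*Step 3: the size of the list.* By Lemma 2, $|\mathcal S(b)|\le p^{1+b+\eta/2}$ with probability tending to one. On this event, either (R2) occurs or
$$|E|\le m^2c_p\,p^{1+b-y+\eta/2}\le p^{z+\eta}.$$
Recall that $h\ge n/\log p$ and $Q=O(\log p)$. So, with probability tending to one, either (R2) occurs or

$$
hd\ge p^{\epsilon/4}\max(1,|E|)^{1/2}. \tag{A.4}
$$

*Step 4: the held-out statistic.* Condition on training data that satisfy (A.4). For symmetric $\Theta$, we have $\mathrm{Var}(X_{i,k}^\top\Theta X_{i,k})\le2\kappa^2\|\Theta\|_F^2$. So the covariance matrix of $(W_{k,e})_{e\in E}$ has bounded operator norm. The moment formulas for a U-statistic of order two give

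$$
\mathrm ET_E=h(h-1)d,\qquad \mathrm{Var}\,T_E\le C(h^2|E|+h^3d),\qquad \mathrm EV_E\le Ch^2(|E|+d+d^2).
$$

Thus $T_E/(h^2d)\to1$ in probability. Since $c_p=O\{\min(h,\log p)\}$,
$$c_pV_E/(h^2d)^2=O_P\{c_p(p^{-\epsilon/4}+h^{-2})\}=o_P(1).$$
Hence (R3) occurs with conditional probability tending to one. ∎

### A.4. Proof of Proposition 2

Let $F$ be a measurable function of $\omega$ with values in $[0,1]$. For $v\in[0,1]$, let $\mathrm E_v$ denote expectation under $\nu_v=(1-v)\nu_0+v\nu_1$.

Given $x\in\mathcal X^m$, let $T_u$ be the operator that adds the point $(u,x_u)$ to the argument of $F$. These operators commute. The difference operator for adding the cluster $x_B$ is $\nabla_B=\prod_{u\in B}T_u-1$. Expanding products gives

$$
\nabla_{[m]}=\sum_{S\ne\emptyset}\prod_{u\in S}(T_u-1),\qquad 
\prod_{u\in B}(T_u-1)=\sum_{\emptyset\ne B'\subset B}(-1)^{|B\setminus B'|}\nabla_{B'} . \tag{A.5}
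$$

Define $\psi_S(x_S)=\mathrm E_v\prod_{u\in S}(T_u-1)F$, so that $|\psi_S|\le2^m$. The total mass $|\nu_v|$ does not depend on $v$, and
$$\mathrm E_vF=e^{-|\nu_v|}\sum_k\frac1{k!}\int F\,d\nu_v^{k}.$$
Differentiate term by term, and use $\int g=0$ and the first identity in (A.5). This gives

$$
\frac d{dv}\mathrm E_vF=\int(\mathrm E_v\nabla_{[m]}F)\,g=\sum_{S\ne\emptyset}\int\psi_S\,g_S. \tag{A.6}
$$

Write $D_c$ for the difference operator that adds a cluster $c$. Theorem 1.1 of Last and Penrose (2011) states that

$$
\mathrm{Var}_vF=\sum_{k\ge1}\frac1{k!}\int(\mathrm E_vD_{c_1}\cdots D_{c_k}F)^2\,\nu_v(dc_1)\cdots\nu_v(dc_k). \tag{A.7}
$$

Fix a partition $\{B_1,\ldots,B_k\}$ of $S$, and apply the second identity in (A.5) to each block. This expresses $\psi_S$ as a signed sum of at most $2^m$ terms
$$\mathrm E_v\nabla_{B_1'}\cdots\nabla_{B_k'}F,\qquad \emptyset\ne B_l'\subset B_l.$$
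Each term depends only on the coordinates in $\bigcup_lB_l'$. Its squared integral against $\prod_lM\mu_{B_l}$ therefore equals its squared integral against $\prod_lM\mu_{B_l'}$. Since $\nu_v\ge M\mu_{B_l'}$ on $\mathcal X^{B_l'}$, (A.7) bounds this integral by $k!\,\mathrm{Var}_vF\le m!$. Summing over terms and partitions gives
$$\int\psi_S^2\,w_S\le C_m.$$

In (A.6), apply the Cauchy–Schwarz inequality on $\{|g_S|\le w_S\}$, and use $|\psi_S|\le2^m$ on the complement. Integrating over $v$ yields
$$|\mathrm E_1F-\mathrm E_0F|\le C_m\sum_S(\Psi_S^{1/2}+\Psi_S).$$
The left side is at most one, so the terms $\Psi_S$ can be dropped after enlarging $C_m$. ∎

### A.5. Proof of Theorem 2

For (i), apply Theorem 1 to the copies of the subset that attains the maximum in (3.2).

For (ii), write $I_S=\tilde n|\Gamma_S|_{A_S}^2$ and $t_S=I_S/\log p$. If $t_{[m]}\ge m$, then $s^*=1$ and there is nothing to prove. So we may assume $\|\Gamma\|_F=O(\upsilon)$. Put $s'=2s+\log p$. By hypothesis,

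$$
s'\min(1,I_S)\le p^{\beta(A_S,t_S)-\epsilon+o(1)}\quad\text{for every }S. \tag{A.8}
$$

*Step 1: the priors.* Take $\mathcal X=\mathbb R^N$, so that a point is one column of the combined data matrix. Let $f_R$ be the density of $N$ independent $\mathcal N(0,R)$ rows. For $|v|\le1$, let $f^{(v)}$ be the density when the two samples have covariances $A+v(n_2/N)\Gamma$ and $A-v(n_1/N)\Gamma$. Their pooled covariance is $A$, and their difference is $v\Gamma$.

Let $\mu$ be the average of $f_{A+\tau H}$, with $H$ uniform on the ball $\{\|H\|_F\le4\kappa+1\}$ of symmetric matrices. Let $M=p/(4m2^m)$. Both intensities contain the *decoy* part $M\mu_B$ on each $\mathcal X^B$. To this, $\nu_0$ adds $s'f^{(0)}$, and $\nu_1$ adds $s'(f^{(1)}+f^{(-1)})/2$.

The expected number of columns is at most $5p/8+m\log p$. With probability tending to one, there are at most $p$ columns and at least $s$ clusters that are not decoys. Pad the data to $p$ columns with independent standard normal ones, and permute the columns at random.

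Given the latent choices, the result is a pair of Gaussian samples. Up to a permutation, their covariance matrices are block diagonal with blocks of size at most $m$, and they lie in $\mathcal C$ for large $p$. They are equal under $\nu_0$. Under $\nu_1$, they lie in $\mathcal A(s)$ with probability tending to one. The data are a randomized function of $\omega$. By Proposition 2, it suffices to prove $\Psi_S\to0$ for each $S$, where

$$
g=s'\big\{\tfrac12(f^{(1)}+f^{(-1)})-f^{(0)}\big\}.
$$

*Step 2: a lower bound for $w_S$.* Fix $S$ and use the notation of Lemma 1 for the full sample. Suppose $|\hat H|^2\le4$, so that $\|\hat H\|_F\le4\kappa$. Extend $\hat H$ by zeros to an $m\times m$ matrix. For fixed $\eta<1$, the Frobenius ball of radius $\eta$ about this matrix has prior mass at least some $c_\eta>0$. For $H$ in this ball and $B\subset S$,

$$
f_{(A+\tau H)_B}/f_{\hat R_B}=\exp[-N\,\mathrm{KL}\{\hat R_B,(A+\tau H)_B\}]\ge p^{-C\eta^2}.
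$$

All densities here are evaluated at the data. Since $\eta$ is arbitrary, $\mu_B\ge p^{-o(1)}f_{\hat R_B}$. Also,
$$\prod_{B\in P}f_{\hat R_B}=f_{\hat R_S}\exp[-N\,\mathrm{KL}\{\hat R_S,(\hat R_S)_P\}].$$
Writing $\hat\delta=\delta(\hat R_S)$ and maximizing over $P$, we obtain

$$
w_S\ge p^{1+\hat\delta-o(1)}f_{\hat R_S}\quad\text{on }\{|\hat H|^2\le4\}. \tag{A.9}
$$

*Step 3: the case $I_S>1$.* The function $x\mapsto\min(x,x^2/w)$ is increasing, and it grows by a factor of at most nine when $x$ is tripled. So it suffices to show that
$$\mathrm E_f\min\{s',(s')^2f/w_S\}\to0$$
for $f=f_S^{(v)}$ and $v\in\{-1,0,1\}$.

Under $f$, we have $|G|^2=v^2t_S$. On $\{U\le4\}$, compare both $f$ and $f_{\hat R_S}$ with the unrestricted maximum of the two-sample likelihood. Lemma 1(c) gives $f/f_{\hat R_S}=p^{-U+|\hat G|^2+o(1)}$. With $z=1+\hat\delta-|\hat G|^2$, (A.9) yields
$$f/w_S\le p^{-U-z+o(1)}.$$
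By (2.1) and (2.3),
$$\beta(A_S,t_S)\le\beta(A_S,v^2t_S)\le U+z_+/2.$$
Hence (A.8) gives $s'\le p^{U+z_+/2-\epsilon+o(1)}$.

Use the first term of the minimum when $z\le0$, and the second when $z>0$. In both cases the minimum is at most $p^{U-\epsilon+o(1)}$. By (A.1), the event $\{U\le4\}$ contributes at most $p^{-\epsilon+o(1)}$. Its complement contributes at most $s'p^{-4+o(1)}$, which tends to zero.

*Step 4: the case $I_S\le1$.* Let $\ell(v)=f_S^{(v)}/f_S^{(0)}$ and $\chi=\{\ell(1)+\ell(-1)\}/2-1$. Then $g_S=s'f_S^{(0)}\chi$. In this step, expectations and $L^r$ norms are taken under $f_S^{(0)}$. We first show that, for each fixed $r\ge1$,

$$
\|\chi\|_r\le C_rI_S. \tag{A.10}
$$

Let $d_j$ be the Frobenius norm of the perturbation of the covariance of row $j$ at $v=1$. Then $\max_jd_j\to0$ and $\sum_jd_j^2=\tilde n\|\Gamma_S\|_F^2\le CI_S$. The $r$-th moment of the likelihood ratio of row $j$ is $1+O(d_j^2)$. Thus $\|\ell(v)\|_r\le C_r$ for $|v|\le1$.

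The derivative $(\log\ell)'(v)$ is a sum of independent Gaussian polynomials of degree two, with means $O(d_j^2)$ and variances $O(d_j^2)$. Moments of such polynomials are comparable, so $\|(\log\ell)'\|_r\le C_rI_S^{1/2}$. The triangle inequality gives $\|(\log\ell)''\|_r\le C_rI_S$. Finally,
$$\chi=\frac12\int_{-1}^1(1-|v|)\,\ell''(v)\,dv,\qquad \ell''=\ell\,[\{(\log\ell)'\}^2+(\log\ell)''].$$
Hölder's inequality now gives (A.10).

On $\{|\hat H|^2\le4\}$, (A.9) and Lemma 1(c) imply

$$
f_S^{(0)}/w_S\le p^{-|\hat H|^2-1-\hat\delta+o(1)}\le p^{|\hat H|^2-2\beta(A_S,t_S)+o(1)}.
$$

The second inequality uses $\beta(A_S,t_S)\le|\hat H|^2+(1+\hat\delta)/2$. Therefore

$$
\Psi_S\le(s')^2p^{-2\beta(A_S,t_S)+o(1)}\,\mathrm E\big(\chi^2p^{|\hat H|^2};|\hat H|^2\le4\big)+s'\,\mathrm E\big(|\chi|;|\hat H|^2>4\big).
$$

Apply Hölder's inequality to the first expectation, giving $p^{|\hat H|^2}$ an exponent arbitrarily close to one. By (A.1) and (A.10), this expectation is at most $I_S^2p^{o(1)}$. By (A.8), the first term is then at most $p^{-2\epsilon+o(1)}$. By the Cauchy–Schwarz inequality and Lemma 1(a), the second term is at most $Cs'p^{-2+o(1)}$. Thus $\Psi_S\to0$. ∎

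### A.6. Proof of Corollary 1

For the upper bound, Theorem 1 allows us to assume $\max|\Delta_e|\le C_0\upsilon$. Some residue class of $u$ modulo $m$ carries at least $\varrho/m$ of the sum $\sum_u\Delta_{u,u+q}^2$. The corresponding windows are disjoint. In each, take the translate $S$ of a subset attaining $\beta_0$. Since $\beta$ is nonincreasing in $t$,
$$\xi(\Sigma_S,\Delta_S)\ge\frac{n\Delta_{u,u+q}^2}{C\log p}\,p^{-\beta_0}.$$
So (3.1) holds with $\epsilon/2$ in place of $\epsilon$.

For the lower bound, take $s=\lfloor p/(4m)\rfloor$. Let $\Gamma$ have the single off-diagonal value $(\varrho/s)^{1/2}$, at $\{0,q\}$. Then $I_S\asymp n\varrho/s\to0$ if $S\supset\{0,q\}$, and $I_S=0$ otherwise. Since $\beta$ is 1-Lipschitz in $t$, we have $s\le s^*p^{-\epsilon/2}$ for large $p$. The alternatives constructed in Section A.5 belong to $\mathcal D(\varrho)$, as is seen by listing their blocks consecutively. ∎

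### A.7. Proofs of Propositions 3 and 4

For Proposition 3, order the blocks of a partition $P$ so that each block after the first is joined to an earlier one. By the chain rule, $\mathrm{KL}(A,A_P)$ is the sum of the mutual informations between each block and its predecessors. Each of these $|P|-1$ terms is at least $-\tfrac12\log(1-2\tau^2)\ge\tau^2$. Thus $\delta(A)=0$ and $\beta(A,t)=\varphi(t)$.

For a subset $S$, the whitened $\Gamma_S$ is a compression of the whitened $\Gamma$, so $I_S\le I$. Also $\beta(A_S,t_S)\ge\varphi(t_S)$. The maximum in (3.2) is therefore attained at $S=[m]$.

For Proposition 4, we may restrict (2.3) to $|H|_A^2\le m$. Put $R=A+\tau H$ and $x_e=\pm R_e/(\sqrt2\tau)$, using the sign of $A_e$. Since $A$ tends to the identity, uniformly in such $H$,

$$
|H|_A^2=\tfrac14\sum_uH_{uu}^2+\|x-a\|^2+o(1),\qquad \tau^{-2}\mathrm{KL}(R,R_P)=\sum_{e\text{ crossing }P}x_e^2+o(1).
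$$

The best diagonal for $H$ in the limit is zero, which proves (4.1).

The polymatroid theorem of Edmonds (1970), applied to the graphic matroid, states the following. For $z\ge0$, the maximum of $\sum_ew_e$ over vectors $w\le z$ in the forest polytope equals
$$\min_P\Big\{|S|-|P|+\sum_{e\text{ crossing }P}z_e\Big\}.$$
The forest polytope consists of the nonnegative vectors dominated by a member of $\mathcal T(S)$. It follows that

$$
\delta_0(x)=\min_{w\in\mathcal T(S)}\sum_e(w_e-x_e^2)_+ . \tag{A.11}
$$

Insert this in (4.1) with $t=0$, and minimize over each $x_e$ by (2.1). This gives (4.2).

If $a_e=0$, setting $x_e=0$ lowers $\|x-a\|^2$ by $x_e^2$. It raises the other term in (4.1) by at most $x_e^2/2$. So the minimum may be taken over $x$ supported on $\{e:r_e>0\}$. In particular, (4.3) holds. ∎

### A.8. Proof of Theorem 3

*(i)* Restrict $x$ to pairs of neighbours, as just justified. If $S$ is not an interval, then $\delta_0(x)\ge1$ and $B(S,t)\ge\varphi(2,t)$. The set $\{0,q\}$ always has $B\le\varphi(2,t)$.

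For an interval with $k$ edges, $\delta_0(x)=\sum_e(1-x_e^2)_+$. One inequality follows from (A.11), and the other from cutting the edges with $x_e^2<1$. Thus

$$
B(S,t)=\min_{x,y}\Big[\sum_e(x_e-\sqrt r)^2+(y-\sqrt t)^2+\tfrac12\Big\{1-y^2+\sum_e(1-x_e^2)_+\Big\}_+\Big]. \tag{A.12}
$$

Subadditivity of the positive part gives $B\le\varphi(t)+k\varphi(r)$.

Let $u(r)=\min\{1,(2-2\sqrt r)_+\}$. Direct calculation shows that
$$\min_x\{(x-\sqrt r)^2+u(r)(1-x^2)/2\}=\varphi(r).$$
If $t\le r$, then $0\le u(r)\le u(t)\le1$. The last term of (A.12) is then at least
$$\tfrac12\Big\{u(t)(1-y^2)+u(r)\sum_e(1-x_e^2)\Big\}.$$
Hence $B=\varphi(t)+k\varphi(r)$.

If $t\ge r$, removing the inner positive parts in (A.12) gives $B\ge\varphi(k+1,kr+t)$. The relaxed minimum is attained at $x_e=c\sqrt r$ and $y=c\sqrt t$, where
$$c=\min\{2,\max(1,\bar r^{-1/2})\},\qquad \bar r=\frac{kr+t}{k+1}\ge r.$$
If $r\le1$, then $x_e\le1$, so equality holds. If $r>1$, both sides vanish.

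Thus $B(S,t)=b_k$. This is nondecreasing in $k$: for $t\ge r$ it equals $(k+1)\varphi(\bar r)$, and $\bar r$ is nonincreasing in $k$. The best interval therefore has $k=q$.

*(ii)* Give the pair $\{u,v\}\subset\mathbb Z$ the weight $r_{|u-v|}$. Call a finite set *strong* if every partition $P$ of it has crossing weight at least $|P|-1$. A strong set has $\delta_0(a)=0$, and hence $B=\varphi(1,t)$. It suffices to find a strong set containing $0$ and $q$.

Merging all the blocks of a partition that meet a strong subset does not decrease $|P|-1$ minus the crossing weight. Consequently, the union of two strong sets is strong if they intersect, or if they are joined by total weight at least one.

Since $r_+>1$, a long interval $S$ has total weight at least $|S|-1$. Take a minimal set with this property among sets of at least two elements. Each of its nonempty proper subsets $S'$ has weight at most $|S'|-1$, so the set is strong.

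Lying in a common strong set is therefore a translation-invariant equivalence relation on $\mathbb Z$ whose classes are not singletons. The classes are the cosets of $d\mathbb Z$, for some $d\ge1$. Every finite subset of a class lies in a strong subset of that class.

If $d>1$, choose $j\notin d\mathbb Z$ with $r_j>0$, and a strong set $S\subset d\mathbb Z$ with $|S|r_j\ge1$. Then $S\cup(S+j)$ is strong, a contradiction. Hence $d=1$.

*(iii) and (iv)* Suppose $r_+\le r_0<1$. Put $r'=(1+r_0)/2$ and $c=(\sqrt{r'}-\sqrt{r_0})^2$. A set $S$ with $k+1\ge2$ elements has at most $k$ pairs at each lag, so $\|a\|^2\le kr_0$. If $\|x\|^2\ge kr'$, then $\|x-a\|^2\ge kc$. Otherwise, the partition into singletons gives $\delta_0(x)\ge k(1-r')$. Therefore

$$
B(S,t)\ge\min\big[kc+\varphi(1,t),\ \varphi\{1+k(1-r'),t\}\big].
$$

The right side is nondecreasing in $k$. For $t\le1$, it exceeds $\varphi(1,t)$ at $k=1$. This proves (iii).

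The right side is at least $\varphi(2,t)$ once $k$ exceeds a constant $k_0$ depending only on $r_0$. For $k\le k_0$, we have $a\to0$ as $\max_jr_j\to0$. By the continuity of (4.1) in $a$ and by (4.3), $B(S,t)\to\varphi(k+1,t)\ge\varphi(2,t)$. Since $B_L\le\varphi(2,t)$, part (iv) follows. ∎
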